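# Generative Universality and Markov Collapse of Causal Transformers Across Context Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** One masked transformer can approximate any suitably continuous causal prediction rule at all context lengths. In use, however, a causal transformer reads its own samples. We determine which continuous-time stochastic processes it can generate in this way as the number $n$ of tokens on a fixed horizon grows. Accuracy is measured in adapted Wasserstein distance, which compares conditional laws as well as path laws. Let $\beta_n$ be the inverse sampling temperature and $\gamma_n$ the factor multiplying the attention scores. If $\beta_n\gamma_n^L\gtrsim\log n$, transformers with $L$ attention blocks and length-independent weights generate every integrable continuous process. Otherwise, whatever their width and heads, they generate exactly the processes whose whole path is determined by an arbitrarily short initial segment. Thus unscaled transformers of any depth cannot generate Brownian motion, and at unit temperature the critical attention scale at depth $L$ is $(\log n)^{1/L}$. Below the threshold, a transformer collapses to a bigram model: after a prompt of proportional length, its output agrees with a time-inhomogeneous Markov chain except at $n^{1/2+o(1)}$ positions. For unscaled models, the obstruction persists with rotary encodings, linear distance biases, sliding windows and continuous output distributions.

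## 1 Introduction

Universality theorems for causal transformers concern prediction on a given input. A language model or a forecaster runs in a closed loop, in which each sampled token joins the context of all later ones. We ask which stochastic processes one transformer can produce in this loop when a fixed horizon is filled with more and more tokens. Attention averages over the prefix, and averaging shrinks sampling noise to size $n^{-1/2}$. To take a random decision halfway through the sequence and keep to it, the network must overcome this averaging. We determine exactly when it can.

**Universality across context lengths.** Furuya, de Hoop and Peyré (2026) regard a sequence as a sampled path on $[0,1]$ and identify the causal maps that length-independent transformers approximate uniformly. Their work builds on the mean-field description of masked attention (Castin et al., 2024; Furuya et al., 2025); see also Duerinckx et al. (2026). We keep their architecture and their refinement limit. They assume regular token paths and support this assumption with physical time series. We ask whether the transformer can produce such paths itself. Their theorem does not decide this, because an error in the next-token law is incurred $n$ times.

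**Generative models of stochastic processes.** Universality is known for several causal path-space architectures (Acciaio et al., 2024; Berndt et al., 2026; Kratsios et al., 2026). These transform an input path. A token sampler such as Chronos (Ansari et al., 2024) has no driving path, and its only randomness is the choice of each next token. Since it is used to continue prompts, its conditional laws matter. This leads to adapted transport distances (Backhoff-Veraguas et al., 2020). We use the time-relaxed notion of causality of Bartl et al. (2025).

**Attention scaling and long generations.** With bounded scores, the influence of one token vanishes in long contexts (Hahn, 2020). A common remedy multiplies the scores by a slowly growing function of length (Chiang and Cholak, 2022; Nakanishi, 2025). Chen et al. (2025) show that $\log n$ is the critical factor for rank collapse in a simplified forward pass. For generation, the closest work is Ildiz et al. (2024), who identify one attention layer with a context-conditioned Markov chain and find a winner-takes-all effect. A model with a finite window is also a Markov chain on whole windows (Zekri et al., 2024). Our Markov approximation is on single tokens, for any depth and unbounded context.

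**Probabilistic tools.** Averaging by the Poisson equation is standard in stochastic approximation and for self-interacting walks (Benveniste et al., 1990; Benaïm, 1997). The entrywise stability of stationary laws is due to O'Cinneide (1993). Our constructions use lock-in of nonlinear urns (Hill et al., 1980) and escape from an unstable equilibrium in logarithmic time (Kifer, 1981). The concentration argument follows the coupling method of Marton (1996) and Chazottes et al. (2007), with a renewal estimate in the spirit of Bressaud et al. (1999). The estimate specific to transformers is Lemma A.1, which bounds the total attention that new tokens can receive and yields the exact power of $\gamma_n$.

**Contributions and organization.** Section 2 defines generators and their targets. The main result, Theorem 2.3, identifies the generable processes at every depth and for every schedule. There are only two possible classes, separated by the condition $\beta_n\gamma_n^L\gtrsim\log n$. Theorem 2.5 is the quantitative Markov approximation behind the negative half. Theorem 2.7 extends the obstruction for unscaled models to the usual positional mechanisms and output heads. Appendices A–C contain complete proofs.

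## 2 All-resolution generative universality

We first describe the sampler and the distance in which it is assessed. We then state the dichotomy and the two results that explain its negative half. Throughout, $t_j=j/n$.

### 2.1 Autoregressive causal transformer

**Scaled masked attention.** For hidden states $u_1,u_2,\dots$ and a scale $\gamma\ge1$, an attention block is

$$
\operatorname{MAtt}(u)_i=u_i+\sum_{r=1}^H W_r\,
\frac{\sum_{j\le i}e^{\gamma\langle Q_ru_i,K_ru_j\rangle}V_ru_j}{\sum_{j\le i}e^{\gamma\langle Q_ru_i,K_ru_j\rangle}}.
\tag{2.1}
$$

A transformer $T$ is a finite composition of such blocks, shared affine maps and pointwise ReLU networks, applied to the inputs $(z_j,t_j)$. Its *depth* is the number of attention blocks. Widths, head counts and head dimensions are arbitrary. For $\gamma=1$ this is the finite causal transformer of Furuya et al. (2026).

**Definition 2.1 (Generator).** A *generator* of depth $L$ consists of a finite vocabulary $\Sigma\subset\mathbb R^d$, a start token $z_1\in\mathbb R^d$, and a depth-$L$ transformer with outputs $T_i\in\mathbb R^\Sigma$. None of these depends on $n$. At resolution $n$ and inverse temperature $\beta\ge1$, it samples $z_2,\dots,z_n$ by

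$$
\mathbb P(z_{i+1}=b\mid z_{1:i})=\frac{e^{\beta T_i(b)}}{\sum_{b'\in\Sigma}e^{\beta T_i(b')}}.
\tag{2.2}
$$

A *schedule* is a choice of $\beta_n\ge1$ and $1\le\gamma_n\le\sqrt n$ for every $n$. Under a schedule, the generated path is $Z^n(t)=z_{\max\{1,\lfloor nt\rfloor\}}$.

### 2.2 Target processes and the adapted distance

A *target* is a random continuous path $X:[0,1]\to\mathbb R^d$ with $\mathbb E\|X\|_\infty<\infty$. This includes fractional Brownian motion of any Hurst index, and every law on the compact path classes of Furuya et al. (2026).

Write $\mathcal F^X_t=\sigma(X(s):s\le\min\{t,1\})$. A coupling of two processes $X,Y$ is *$\delta$-bicausal* if, for every $t$, the field $\mathcal F^Y_t$ is conditionally independent of $X$ given $\mathcal F^X_{t+\delta}$, and the same holds with $X$ and $Y$ exchanged. Thus neither process anticipates the other by more than $\delta$. Set

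$$
\mathcal{AW}(X,Y)=\inf\Big\{\delta+\mathbb E\int_0^1\|X(t)-Y(t)\|\,dt\Big\},
\tag{2.3}
$$

where the infimum is over $\delta\ge0$ and $\delta$-bicausal couplings. The ordinary Wasserstein distance $\mathcal W$ is the infimum of the expectation alone over all couplings.

**Definition 2.2 (Generable and predetermined targets).** Fix a schedule. A target $X$ is *generable at depth $L$* if, for every $\varepsilon>0$, some depth-$L$ generator satisfies $\limsup_n\mathcal{AW}(Z^n,X)\le\varepsilon$. It is *predetermined* if, for every $t>0$, it is almost surely a measurable function of $X|_{[0,t]}$.

The solution of a well-posed ODE with a random initial state is predetermined. Brownian motion and fractional Brownian motion are not.

### 2.3 Universality theorem

**Theorem 2.3 (Generative dichotomy).** *Fix $L\ge1$ and a schedule, and put*

$$
\Xi=\liminf_{n\to\infty}\frac{\beta_n\gamma_n^L}{\log n}.
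$$

*(a) If $\Xi>0$, every target is generable at depth $L$. Scalar heads suffice.*

*(b) If $\Xi=0$, a target is generable at depth $L$ if and only if it is predetermined. For every other target there is $c>0$, depending only on $X$, such that all depth-$L$ generators satisfy $\limsup_n\mathcal{AW}(Z^n,X)\ge c$.*

*(c) For every schedule, target and $\varepsilon>0$, some depth-one generator satisfies $\limsup_n\mathcal W(Z^n,X)\le\varepsilon$.*

*Sketch of proof.* A target is close to a step process driven by finitely many fair coins, tossed at prescribed times. To toss a coin, the generator feeds a recent average of its own tokens back with positive gain. The first block provides a response rate $\gamma_n$, each later block multiplies the gain by $\gamma_n$, and the sampler multiplies it by $\beta_n$. When $\Xi>0$, sampling noise reaches order one within a short interval, and symmetry makes the outcome fair. When $\Xi=0$, Theorem 2.5 excludes every mechanism of this or any other kind. At the start of the sequence there is no averaging yet, so all the coins can be tossed there. This gives (c) and the sufficiency in (b). See Appendix B. ∎

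By (c), the obstruction cannot be seen in the unconditional path law. A subcritical generator can produce paths that look Brownian, but it has chosen each path almost at the outset.

**Corollary 2.4 (Critical scales).** *Without attention scaling, all targets are generable if and only if the sampling temperature is $O(1/\log n)$, at any depth. At unit temperature, all targets are generable at depth $L$ if and only if $\gamma_n\gtrsim(\log n)^{1/L}$.*

For instance, take unit temperature and $\gamma_n\asymp(\log n)^{1/(L+1)}$. Then depth $L+1$ generates every target, while depth $L$ generates only predetermined ones. Under this schedule every attention weight at a positive time is $n^{-1+o(1)}$, so universality does not require sharp attention.

### 2.4 Markov collapse and concentration

Call a measurable real function of $(z_2,\dots,z_n)$ a *macroscopic statistic* if changing one token changes it by at most $1/n$. Token frequencies over any time interval are examples.

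**Theorem 2.5 (Markov collapse).** *For every generator of depth $L\ge1$ there is a constant $C$ with the following property. Let $1\le k<n$ and $\beta,\gamma\ge1$, and put*

$$
\Gamma=\beta\gamma^{L-1}\big(\gamma+\log(n/k)\big).
$$

*Condition on any prompt $z_{1:k}$. There is a time-inhomogeneous Markov chain $(\bar z_i)_{k<i\le n}$ on $\Sigma$, whose transition matrices are determined by the prompt, and a coupling such that*

$$
\max_{k<i\le n}\mathbb P(z_i\ne\bar z_i)\le e^{C\Gamma}\sqrt{\frac{\log n}{n}}.
\tag{2.4}
$$

*Moreover, every macroscopic statistic $f$ satisfies*

$$
\mathbb E\,|f-\mathbb Ef|\le e^{C\Gamma}\sqrt{\frac{\log n}{n}}.
\tag{2.5}
$$

*Sketch of proof.* The next-token law is a transition matrix applied to the current token, and this matrix varies slowly. We compare it with a deterministic system in which each generated token is replaced by a stationary law. The chain may need $e^{C\beta}$ steps to mix, and one token may receive $e^{C\gamma}$ times the average attention, so a direct Gronwall argument gives a doubly exponential bound. Two facts remove one exponential. The logarithm of the stationary law is $O(\beta)$-Lipschitz in the logits. Also, the largest attention weights that the successive positions can receive in block $\ell$ sum to $O(\gamma^{\ell-1}(\gamma+\log(n/k)))$. See Appendix A. ∎

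If $k\asymp n$ and $\beta\gamma^L=o(\log n)$, the expected number of disagreements is at most $n^{1/2+o(1)}$. Using tokens as increments does not avoid the conclusion. The realized variance $n^{-1}\sum_j\|z_j\|^2$ is a constant multiple of a macroscopic statistic, so it too is fixed by the prompt.

**Other positional mechanisms.** Heads with local memory can break the bigram description. For unscaled models they do not affect the concentration.

**Definition 2.6 (Standard model).** A *standard model* embeds tokens $z_j\in\mathbb R^d$ by uniformly bounded measurable maps that may depend on $(n,j)$. It applies a fixed finite list of locally Lipschitz pointwise maps and masked attention blocks, with scores

$$
\langle R_{n,i}Qu_i,\,R'_{n,j}Ku_j\rangle+b_{n,i,j}-m\,(i-j).
$$

In each head, $R,R',b$ are deterministic and uniformly bounded, $m\ge0$ is a constant, and attention may be restricted to a sliding window of fixed width. The next token has a law $p(\cdot\mid u)$ depending on the output $u$. This law is locally Lipschitz in $u$ for total variation, and no two of these laws are mutually singular.

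The definition includes sinusoidal and rotary encodings, bounded relative biases, ALiBi, gated activations and stabilized layer normalization. The output may be a softmax, or a Gaussian mixture with smooth positive weights and scales.

**Theorem 2.7 (Concentration for standard models).** *For every standard model there is a constant $C$ such that, conditionally on any prompt of length $k$, every macroscopic statistic satisfies*

$$
\mathbb P\big(|f-\mathbb Ef|\ge r\big)\le2\exp\Big(-\frac{r^2n}{C}\Big(\frac kn\Big)^{C}\Big),\qquad r>0.
\tag{2.6}
$$

*Consequently, the lower bound of Theorem 2.3(b) holds for all standard models.*

In particular, each such model has an exponent $\theta<1$ for which the first $n^\theta$ tokens determine any given macroscopic statistic up to a vanishing error. The proof is in Appendix C.

## 3 Conclusion

Transformers that are universal predictors across context lengths need not be universal generators. At depth $L$, the product $\beta_n\gamma_n^L$ decides between two extremes: every process is generable, or only those that contain no new randomness after time zero. Depth lowers the attention scale needed for universality and leaves the critical sampling temperature unchanged.

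These results are asymptotic. The constants in (2.4)–(2.6) depend on the weights and may be very large for a trained network. The construction for Theorem 2.3(a) uses an exact symmetry, and we do not claim that training finds it. Discontinuous operations, such as top-$k$ truncation and hard routing, lie outside the model. The exact threshold when growing attention scales are combined with rotary encodings or distance biases remains open.

## A Proof of the Markov collapse

Fix the generator, the parameters $n,k,\beta,\gamma$ and the prompt. Constants $C,c>0$ depend only on the generator. Put $G=\gamma+\log(n/k)$, so that $\Gamma=\beta\gamma^{L-1}G$. Fixed powers of $e^\beta$, $e^\gamma$ and $n/k$ are all at most $e^{C\Gamma}$.

### A.1 The deterministic comparison system

For a head with matrices $Q,K,V$, a query state $u$ and a finite atomic measure $\mu$ on states, write

$$
\mathcal A(u,\mu)=\frac{\int e^{\gamma\langle Qu,Kv\rangle}Vv\,d\mu(v)}{\int e^{\gamma\langle Qu,Kv\rangle}\,d\mu(v)}.
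$$

The *weight* of an atom is its share of the denominator. Collecting the heads of a block into one vector, the transformer has the form

$$
u_i^0=g_0(z_i,t_i),\qquad
u_i^\ell=g_\ell\Big(u_i^{\ell-1},\,\mathcal A_\ell\big(u_i^{\ell-1},\textstyle\sum_{j\le i}\delta_{u_j^{\ell-1}}\big)\Big),\qquad T_i=u_i^L,
$$

with fixed Lipschitz maps $g_\ell$. Head outputs are convex combinations of values. Hence all states, including the comparison states below, are bounded by $C$. Scores are bounded by $C\gamma$, and every next-token probability is at least $\vartheta=e^{-C\beta}$.

We use three elementary facts about $\mathcal A$.

- **(F1)** Moving the query and each atom by at most $\delta$ changes $\mathcal A$ by at most $C\gamma\delta$. Indeed, the derivative of a softmax average in its scores is the covariance of the values with the score change.
- **(F2)** Deleting atoms of total weight $w<1$ changes $\mathcal A$ by at most $Cw$.
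- **(F3)** Multiplying the masses of atoms of weights $w_\alpha$ by factors $r_\alpha\ge1/2$ changes $\mathcal A$ by at most $C\sum_\alpha w_\alpha|r_\alpha-1|$. Indeed, the change equals $\sum_\alpha w_\alpha(r_\alpha-1)(Vv_\alpha-\mathcal A)\big/\sum_\alpha w_\alpha r_\alpha$.

*The random system.* For $i>k$ and $a\in\Sigma$, let $u_i^\ell(a)$ be the state at position $i$ on the input $(z_1,\dots,z_{i-1},a)$. Then $u_i^\ell=u_i^\ell(z_i)$. Let $P_i(a,\cdot)=\operatorname{softmax}(\beta u_i^L(a))$, and let $\rho_i$ be the stationary law of $P_i$. Both depend only on $z_{1:i-1}$. Given $z_{1:i}$, the token $z_{i+1}$ has law $P_i(z_i,\cdot)$.

*The deterministic system.* By recursion on $i>k$, define

$$
\bar\mu_i^\ell=\sum_{j\le k}\delta_{u_j^\ell}+\sum_{k<j<i}\sum_{b\in\Sigma}\pi_j(b)\,\delta_{\bar u_j^\ell(b)},
$$

$$
\bar u_i^0(a)=g_0(a,t_i),\qquad
\bar u_i^\ell(a)=g_\ell\big(\bar u_i^{\ell-1}(a),\,\mathcal A_\ell(\bar u_i^{\ell-1}(a),\bar\mu_i^{\ell-1})\big).
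$$

Let $\bar P_i(a,\cdot)=\operatorname{softmax}(\beta\bar u_i^L(a))$, and let $\pi_i$ be its stationary law. These objects depend on the prompt and on no later token.

### A.2 A budget for attention to new tokens

A new atom can receive a large weight only if the key of its token type has moved or the mass of that type has grown. A logarithmic potential accounts for both possibilities. Define the path lengths

$$
\mathcal L_\ell=\sum_{k<j<n}\max_b\|\bar u^\ell_{j+1}(b)-\bar u^\ell_j(b)\|.
$$

**Lemma A.1 (Attention budget).** *For $1\le\ell\le L$ there are numbers $\phi_j^\ell\ge0$ with the following property. For every head of block $\ell$, every query state and all $k<j<i\le n$, the atoms of $\bar\mu_i^{\ell-1}$ at position $j$ have total weight at most $\phi_j^\ell$. Moreover,*

$$
\sum_{k<j\le n}\phi_j^\ell+\mathcal L_\ell\le C\gamma^{\ell-1}G.
\tag{A.1}
$$

*Proof.* *The potential.* Choose $C_1$ such that $|\langle Qu,K(v-v')\rangle|\le C_1\min\{1,\|v-v'\|\}$ for all heads and states. Put

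$$
\tau_j=C_1\gamma\sum_{k<l<j}\max_b\|\bar u_{l+1}^{\ell-1}(b)-\bar u_l^{\ell-1}(b)\|,
\qquad
M_j(b)=ke^{-C_1\gamma}+\sum_{k<l\le j}\pi_l(b)e^{\tau_l}.
$$

Fix a head and a query, and let $s$ be the score of the atom $(j,b)$. For $k<l\le j$, the atom $(l,b)$ has score at least $s-\tau_j+\tau_l$. Each prompt atom has score at least $s-C_1\gamma$. The denominator is therefore at least $e^{s-\tau_j}M_j(b)$, and the weight of $(j,b)$ is at most

$$
\frac{\pi_j(b)e^{\tau_j}}{M_j(b)}=1-\frac{M_{j-1}(b)}{M_j(b)}\le\log\frac{M_j(b)}{M_{j-1}(b)}.
$$

Let $\phi_j^\ell$ be the sum of these logarithms over $b$. Since $M_n(b)\le ne^{\tau_n}$, telescoping gives

$$
\sum_j\phi_j^\ell\le|\Sigma|\big(\tau_n+C_1\gamma+\log(n/k)\big)\le C(\gamma\mathcal L_{\ell-1}+G).
$$

*Induction on the block.* Passing from $\bar u_j^\ell(a)$ to $\bar u_{j+1}^\ell(a)$ moves the query and adds the atoms at position $j$. By (F1) and (F2),

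$$
\mathcal L_\ell\le C\gamma\mathcal L_{\ell-1}+C\sum_j\phi_j^\ell.
$$

Since $\mathcal L_0\le C$ and $\gamma\le G$, the last two displays prove (A.1). ∎

The bound does not involve $\beta$, and its power of $\gamma$ does not depend on the head dimension.

### A.3 Stationary laws and averaging

For matrices, $\|\cdot\|$ denotes the maximum absolute row sum.

**Lemma A.2 (Stability of stationary laws).** *Let $P,P'$ be stochastic matrices on $\Sigma$ with entries at least $\vartheta$ and stationary laws $\rho,\rho'$.*

*(i) If $|\log(P(a,b)/P'(a,b))|\le\eta$ for all $a,b$, then $|\log(\rho(b)/\rho'(b))|\le2|\Sigma|\eta$ for all $b$.*

*(ii) The matrix $N(P)=(I-P+\mathbf 1\rho)^{-1}$ satisfies $(I-P)N(P)=I-\mathbf 1\rho$, $\|N(P)\|\le2/\vartheta$, and $\|N(P)-N(P')\|\le12\vartheta^{-3}\|P-P'\|$.*

*Proof.* By the Markov chain tree formula (Freidlin and Wentzell, 1984, Ch. 6), $\rho(b)$ is proportional to the sum, over spanning trees directed towards $b$, of the product of the $|\Sigma|-1$ transition probabilities on the edges. Each product changes by a factor of at most $e^{|\Sigma|\eta}$, and so does the normalizing sum. This proves (i).

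For (ii), write $N(P)=I+\sum_{m\ge1}(P^m-\mathbf 1\rho)$ and use $\|P^m-\mathbf 1\rho\|\le2(1-\vartheta)^m$. This gives the first two claims. The first implies $\rho'-\rho=\rho'(P'-P)N(P)$. The resolvent identity then gives the third. ∎

**Lemma A.3 (Averaging).** *Let $k<i\le n$, and let $f_j:\Sigma\to\mathbb R$, $k<j<i$, be deterministic with $\max_j\|f_j\|_\infty+\sum_j\|f_{j+1}-f_j\|_\infty\le1$. With probability at least $1-2n^{-2}$,*

$$
\Big|\sum_{k<j<i}\big(f_j(z_j)-\rho_jf_j\big)\Big|\le e^{C\Gamma}\sqrt{n\log n}.
$$

*Proof.* *Slow variation.* The computations of $u_j^\ell(a)$ and $u_{j+1}^\ell(a)$ share all hidden states at positions before $j$. Each remaining position has weight at most $e^{C\gamma}/k$, and the two input positions differ by $1/n$. Induction on $\ell$, using (F1) and (F2), gives $\|u_{j+1}^\ell(a)-u_j^\ell(a)\|\le e^{C\gamma}/k$. Hence $\sum_j\|P_{j+1}-P_j\|\le e^{C\Gamma}$.

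*Martingale decomposition.* Put $h_j=N(P_j)f_j$, which depends only on $z_{1:j-1}$. By Lemma A.2(ii),

$$
\max_j\|h_j\|_\infty+\sum_j\|h_{j+1}-h_j\|_\infty\le e^{C\Gamma},
$$

and

$$
f_j(z_j)-\rho_jf_j=\big[h_j(z_{j+1})-P_jh_j(z_j)\big]+\big[h_j(z_j)-h_j(z_{j+1})\big].
$$

The second brackets have a sum of size at most $e^{C\Gamma}$, by summation by parts. The first are martingale differences bounded by $e^{C\Gamma}$. Azuma's inequality finishes the proof. ∎

### A.4 Proof of Theorem 2.5

*A good event.* For each head of each block $\ell$, each $i$ and each $a\in\Sigma$, consider the functions

$$
f_j(b)=\exp\big(\gamma\langle Q\bar u_i^{\ell-1}(a),K\bar u_j^{\ell-1}(b)\rangle\big)
$$

and their products with the coordinates of $V\bar u_j^{\ell-1}(b)$. There are at most $Cn$ such families. They are deterministic, and by the bounds on $\mathcal L_{\ell-1}$ their size and total variation are at most $e^{C\Gamma}$. Apply Lemma A.3 to each of them after rescaling. All the resulting bounds hold on an event $\mathcal E$ of probability at least $1-C/n$.

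*Comparison of one head.* Put

$$
D_i^\ell=\max_{k<j\le i}\,\max_a\|u_j^\ell(a)-\bar u_j^\ell(a)\|,
$$

so that $D_i^0=0$, and set $D_k^\ell=0$. Work on $\mathcal E$, and suppose that $\beta D_{i-1}^L\le c$ for a small constant $c$. We transform a head used in $u_i^\ell(a)$ into the corresponding head of $\bar u_i^\ell(a)$ in four steps.

1. Delete the atom at position $i$. By (F2), this costs at most $e^{C\gamma}/k$.
2. Replace the query by $\bar u_i^{\ell-1}(a)$, and each atom $u_j^{\ell-1}(z_j)$ with $j>k$ by $\bar u_j^{\ell-1}(z_j)$. By (F1), this costs at most $C\gamma D_i^{\ell-1}$.
3. Replace the atom at each position $j>k$ by $\sum_b\rho_j(b)\delta_{\bar u_j^{\ell-1}(b)}$. On $\mathcal E$, the numerator and denominator change by at most $e^{C\Gamma}\sqrt{n\log n}$. Both denominators are at least $ke^{-C\gamma}$, so this costs at most $e^{C\Gamma}\sqrt{\log n/n}$.
4. Replace $\rho_j$ by $\pi_j$. The logarithms of the entries of $P_j$ and $\bar P_j$ differ by at most $2\beta D_j^L$. Lemma A.2(i) gives $|\rho_j(b)/\pi_j(b)-1|\le C\beta D_j^L\le1/2$. By (F3) and Lemma A.1, this costs at most $C\beta\sum_{k<j<i}\phi_j^\ell D_j^L$.

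These bounds are nondecreasing in $i$. With $\zeta=e^{C\Gamma}\sqrt{\log n/n}$, we obtain

$$
D_i^\ell\le C\gamma D_i^{\ell-1}+\zeta+C\beta\sum_{k<j<i}\phi_j^\ell D_j^L.
$$

*Gronwall's inequality.* Iterating over the blocks gives

$$
D_i^L\le C\gamma^{L-1}\zeta+\sum_{k<j<i}\omega_jD_j^L,
\qquad
\omega_j=C\beta\sum_{\ell=1}^L\gamma^{L-\ell}\phi_j^\ell.
$$

By (A.1), $\sum_j\omega_j\le C\Gamma$. The discrete Gronwall inequality yields

$$
\beta D_i^L\le e^{C\Gamma}\sqrt{\log n/n}.
\tag{A.2}
$$

If the right side exceeds $c$, the theorem is trivial after enlarging its constant. Otherwise (A.2) preserves the hypothesis $\beta D_i^L\le c$, and by induction it holds on $\mathcal E$ for all $i\le n$.

*Coupling.* Set $\bar z_{k+1}=z_{k+1}$. At each later step, couple $P_i(z_i,\cdot)$ and $\bar P_i(\bar z_i,\cdot)$ maximally. Then $z$ has its original law, and $\bar z$ is a Markov chain with transition matrices $\bar P_i$. The two laws always overlap by at least $\vartheta$. When $z_i=\bar z_i$, their total variation distance is at most $C\beta D_i^L$. Thus $p_i=\mathbb P(z_i\ne\bar z_i)$ satisfies

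$$
p_{i+1}\le(1-\vartheta)p_i+e^{C\Gamma}\sqrt{\log n/n}+C/n.
$$

Since $1/\vartheta\le e^{C\Gamma}$, this proves (2.4).

*Macroscopic statistics.* We have $\mathbb E|f(z)-f(\bar z)|\le\max_ip_i$. Two copies of $\bar z$ that differ at one time can be coupled to merge at each step with probability at least $\vartheta$. The Doob martingale of $f(\bar z)$ therefore has increments at most $1/(n\vartheta)$, and $\operatorname{Var}f(\bar z)\le1/(n\vartheta^2)$. Together these bounds give (2.5). ∎

## B Proof of the generative dichotomy

We first deduce the obstruction from Theorem 2.5. We then reduce a target to finitely many coins and give two ways of tossing them.

### B.1 Necessity in Theorem 2.3(b)

Consider the functionals $f(x)=\int_0^s\varphi(x(v))\,dv$, where $s\in[0,1]$ and $\varphi:\mathbb R^d\to[0,1]$ is 1-Lipschitz. A continuous path can be recovered measurably from countably many of them. If $X$ is not predetermined, there are therefore $t\in(0,1)$ and such an $f$ for which

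$$
\eta=\inf\big\{\mathbb E|f(X)-\xi|:\ \xi\text{ is }\mathcal F_t^X\text{-measurable}\big\}>0.
$$

Fix a depth-$L$ generator and a subsequence on which $\beta_n\gamma_n^L=o(\log n)$. With $k=\lfloor nt/2\rfloor$ we have $\Gamma=o(\log n)$. Since $f(Z^n)$ is a macroscopic statistic, (2.5) shows that $\xi_n=\mathbb E[f(Z^n)\mid z_{1:k}]$ satisfies $\mathbb E|f(Z^n)-\xi_n|\to0$.

Take a $\delta$-bicausal coupling with $\delta\le t/2$. The variable $\xi_n$ is $\mathcal F^{Z^n}_{t/2}$-measurable, so $\mathbb E[\xi_n\mid X]$ is $\mathcal F_t^X$-measurable. By Jensen's inequality,

$$
\eta\le\mathbb E\big|f(X)-\mathbb E[\xi_n\mid X]\big|
\le\mathbb E|f(X)-\xi_n|
\le\mathbb E\int_0^1\|X-Z^n\|+o(1).
$$

The $o(1)$ term does not depend on the coupling. Hence $\limsup_n\mathcal{AW}(Z^n,X)\ge\min\{t/2,\eta\}$. ∎

### B.2 Reduction to finitely many coins

Fix a target $X$, a number $\varepsilon>0$ and an integer $N\ge1/\varepsilon$. Using regular conditional laws, realize $X$ from independent uniform variables $U_1,\dots,U_N$. The segment $X|_{[0,1/N]}$ is a function of $U_1$. For $p\ge2$, the segment $X|_{[0,p/N]}$ is a function of $X|_{[0,(p-1)/N]}$ and $U_p$.

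Let $B_p\in\{\pm1\}^r$ encode the first $r$ binary digits of $U_p$, and write $B=(B_1,\dots,B_N)$. Put $q_0=0$ and

$$
q_p(B_{1:p})=\mathbb E[X(p/N)\mid B_{1:p}],
\qquad
Y(t)=q_p(B_{1:p})\quad\text{for }p/N\le t<(p+1)/N.
$$

By martingale convergence, $q_p\to X(p/N)$ in $L^1$ as $r\to\infty$, for $p\ge1$. The path $X$ is continuous and $\|X\|_\infty$ is integrable. Choosing first $N$ and then $r$ large therefore gives

$$
\mathbb E\int_0^1\|X-Y\|\le\varepsilon.
\tag{B.1}
$$

Let $\Sigma_0$ be the finite set of values of the $q_p$.

The constructions below use minima, maxima, affine maps, and arbitrary functions on a finite set of tokens. Pointwise ReLU networks realize all of these exactly. Each head writes to its own coordinate, initialized to zero. For $v\ge0$, let $\operatorname{clip}(x,v)=\max\{-v,\min\{x,v\}\}$, which is odd in $x$.

### B.3 A fair coin at a prescribed time

Suppose that each token $z_j$ carries a sign $s_j\in\{\pm1\}$.

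**Lemma B.1 (Fair coin).** *Assume $\Xi>0$, and fix a window $[w,w+5h]\subset[0,1]$ with $h>0$. A depth-$L$ transformer with scalar heads, independent of $n$, computes features $g_i,y_i$ with the following properties. First, $g_i=0$ unless $w<t_i<w+5h$. Second, suppose that at all positions in this open interval*

$$
\mathbb E[s_{i+1}\mid z_{1:i}]=\tanh(\beta_n\Lambda g_i),
\tag{B.2}
$$

*where $\Lambda>0$ is a constant. For large $n$ there is a function $\sigma\in\{\pm1\}$ of the tokens with $w<t_j\le w+5h$ such that:*

*(i) $\sigma$ is uniform and independent of the tokens with $t_j\le w$;*

*(ii) $\displaystyle\lim_{\Lambda\to\infty}\liminf_{n\to\infty}\mathbb P\big(\sigma y_i\ge h/8\text{ whenever }t_i\ge w+5h\big)=1$.*

*Proof.* Write $\beta=\beta_n$ and $\gamma=\gamma_n$. We use three piecewise-affine functions of time.

- The ramp $\chi$ rises from $0$ to $1$ on $[w+h,w+2h]$ and is constant elsewhere.
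- The tent $\tilde\chi$ has height $1$ and support $[w+3h,w+4h]$.
- The gate $\psi$ falls from $1$ to $0$ on $[w+4h,w+5h]$ and is constant elsewhere.

The product of a sign with any of them is a clip.

*The features.* In the first block, a head with zero scores computes $y_i=i^{-1}\sum_{j\le i}\tilde\chi(t_j)s_j$. A head with query $1$ and key $t_j$ computes

$$
x_i^1=\frac{S_i}{\sum_{j\le i}(1-\kappa)^{i-j}},\qquad
S_i=\sum_{j\le i}(1-\kappa)^{i-j}\chi(t_j)s_j,\qquad
\kappa=1-e^{-\gamma/n}\in\Big[\frac\gamma{2n},\frac\gamma n\Big].
$$

Thus $\kappa|S_i|\le|x_i^1|\le1$. Let

$$
F_i(v)=\frac{\sum_{j\le i}e^{vt_j}t_j}{\sum_{j\le i}e^{vt_j}}.
$$

Each later block uses two heads, with queries $\pm x_i^\ell$ and with key and value $t_j$, to compute

$$
x_i^{\ell+1}=F_i(\gamma x_i^\ell)-F_i(-\gamma x_i^\ell).
$$

Set $g_i=\operatorname{clip}(x_i^L,\psi(t_i))$. This is an odd function of $S_i$. It vanishes for $t_i\le w+h$ and for $t_i\ge w+5h$, and it equals $x_i^L$ for $t_i\le w+4h$.

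*Fairness.* Let $J=\{j:w+h<t_j\le w+5h\}$, and take $n>1/h$. By (B.2), the conditional mean of each sign in $J$ is an odd function of the earlier signs in $J$ and depends on nothing else. Hence $(s_j)_{j\in J}$ is independent of the tokens before $J$, and its law is invariant under negation. Let $\sigma$ be the sign of $\sum_j\tilde\chi(t_j)s_j$, with ties broken by the first sign in $J$. This is an odd function of $(s_j)_{j\in J}$, which proves (i).

*Gain.* The derivative $F_i'(v)$ is the variance of $t_j$ under weights proportional to $e^{vt_j}$. It is always nonnegative. It is at least $c(h)>0$ when $|v|\le1$, $t_i\ge h$ and $n$ is large. For such positions, $x_i^L$ has the sign of $S_i$, and

$$
\beta|x_i^L|\ge c\min\{1,\beta\gamma^{L-1}\kappa|S_i|\}.
$$

Since $\Xi>0$, we have $\beta\gamma^{L-1}\kappa\ge c\max\{\kappa,n^{-1}\log n\}$ for large $n$. Fix $A\ge24$ and put

$$
a=A\max\{\kappa,n^{-1}\log n\}\le A/\sqrt n.
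$$

Recall that $\tanh v\ge3v/4$ on $[0,1]$. For all $\Lambda$ above a threshold depending on $A$ and not on $n$,

$$
\operatorname{sgn}(S_i)\,\mathbb E[s_{i+1}\mid z_{1:i}]\ge\tfrac34\min\{1,a|S_i|\}
\qquad(w+2h\le t_i\le w+4h).
\tag{B.3}
$$

In this range the increment $\Delta=S_{i+1}-S_i=s_{i+1}-\kappa S_i$ satisfies $|\Delta|\le2$. When $|S_i|\le1/a$, we have $\kappa|S_i|\le a|S_i|/A\le1/A$. Conditionally on the past, therefore,

$$
\operatorname{sgn}(S_i)\,\mathbb E\Delta\ge\tfrac12a|S_i|,\qquad|\mathbb E\Delta^2-1|\le3/A.
\tag{B.4}
$$

*Escape from the origin.* Let $W(S)=\log(1+aS^2)$, so that $|W''|\le2a$ and $|W'''|\le Ca^{3/2}$. Put $v=aS_i^2$. For $|S_i|\le1/a$ and large $n$, Taylor's formula and (B.4) give

$$
\mathbb E[W(S_{i+1})-W(S_i)\mid z_{1:i}]
\ge a\Big(\frac v{1+v}+\frac{1-v}{(1+v)^2}\Big)-\frac{3a}A-Ca^{3/2}
\ge\frac a4.
$$

The last step holds because the parenthesis equals $(1+v^2)/(1+v)^2\ge1/2$.

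Start at time $w+2h$, and stop when $|S_i|\ge1/a$ or at time $w+3h$. Unless the stop is immediate, $0\le W\le2\log n$ up to and including the stopping time. By optional stopping, the expected number of steps is at most $8\log n/a\le8n/A$. Thus $|S_i|$ reaches $1/a$ by time $w+3h$, except with probability at most $9/(Ah)$.

*Persistence.* Suppose that it reaches $1/a$ on the positive side; the other case is symmetric. In the band $[1/(2a),1/a]$, the increment has mean at least $1/4$ and conditional range of length $2$. By Hoeffding's lemma, $e^{-S_i/2}$ is a supermartingale there. Each entry into the band from above therefore exits below with probability at most $e^{1-1/(4a)}$. There are at most $n$ entries, and $1/a\ge\sqrt n/A$. Up to an event of probability $o(1)$, we thus have $S_i\ge1/(2a)$ until time $w+4h$.

By (B.3), the signs under the tent then have conditional mean at least $3/8$, apart from at most one boundary term. The tent has integral $h/2$. The martingale part of $n^{-1}\sum_j\tilde\chi(t_j)s_j$ has variance at most $1/n$. Consequently

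$$
\mathbb P\Big(n^{-1}\Big|\sum_j\tilde\chi(t_j)s_j\Big|\ge h/8\Big)\ge1-\frac9{Ah}-o(1).
$$

This event implies the one in (ii), because $i\le n$. Since $A$ is arbitrary, (ii) follows. ∎

### B.4 Proof of Theorem 2.3(a)

*Vocabulary and coins.* Replace each $a\in\Sigma_0$ by two points $a^+,a^-$ within distance $\varepsilon$ of it, all distinct. These form $\Sigma$, and any of them serves as the start token. Divide each block $[(p-1)/N,p/N]$ into $r$ windows of length $5h=1/(Nr)$. Run the networks of Lemma B.1 for all windows in parallel, and let $g_i$ be the sum of their $g$-features. At any position, at most one summand is nonzero.

*Readout.* Fix a small $\eta>0$. Let $\varpi_p$ be a piecewise-affine function with values in $[0,1]$ that vanishes outside $(p/N,(p+1)/N)$ and equals $1$ on all but a fraction $\eta$ of that interval. Index the coins of the first $p$ blocks by $m\le pr$, with features $y_i^m$, and set

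$$
c_i(a)=\sum_{p<N}\ \sum_{b\in\{\pm1\}^{pr}:\ q_p(b)=a}
\min\Big\{\varpi_p(t_i),\ \min_{m\le pr}\,(8b_my_i^m/h)_+\Big\}.
$$

An empty minimum is omitted. Give the token $a^s$ the logit $\Lambda(c_i(a)+sg_i)$.

The softmax factorizes over $a$ and $s$, so (B.2) holds in every window. By Lemma B.1(i), the vector of outcomes in block $p$ is uniform on $\{\pm1\}^r$ and independent of the earlier blocks. Call this vector $B_p$.

*Accuracy.* Suppose that $\varpi_p(t_i)=1$ and that every coin of the first $p$ blocks satisfies $\sigma y_i\ge h/8$. Then $c_i$ is the indicator of $q_p(B_{1:p})$. The next token is a copy of that point, except with probability at most $|\Sigma_0|e^{-\Lambda}$. The vocabulary does not depend on $\eta$ or $\Lambda$. Choosing $\eta$ small and $\Lambda$ large, Lemma B.1(ii) gives

$$
\limsup_n\mathbb E\int_0^1\|Z^n-Y\|\le2\varepsilon.
\tag{B.5}
$$

*A bicausal coupling.* Return to the variables $U_p$ of Section B.2, and add independent uniform variables $U'_p$. Use $U'_p$ to sample the tokens of block $p$ from their conditional law, given the earlier tokens and given that the coin outcomes are the digits $B_p$ of $U_p$. These digits are uniform and independent of the past, so the result has the law of the generator.

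Let $\mathcal G_p=\sigma(U_{1:p},U'_{1:p})$. It contains the histories of both processes up to time $p/N$. Each process is a function of its own history up to $p/N$ and of variables independent of $\mathcal G_p$. Hence $\mathcal G_p$ is conditionally independent of either process, given that process's history up to $p/N$ or up to any later time.

For any $t$, choose $p\ge1$ with $t\le p/N\le t+1/N$. The preceding statement shows that the coupling is $(1/N)$-bicausal. By (B.1) and (B.5), $\limsup_n\mathcal{AW}(Z^n,X)\le4\varepsilon$. ∎

### B.5 Proof of Theorem 2.3(c) and sufficiency in (b)

Here all the coins are tossed at the first step. Give each $a\in\Sigma_0$ one copy $a^b$ within distance $\varepsilon$ for every *tag* $b\in\{\pm1\}^{Nr}$, all copies distinct. Use an untagged start token. One block with zero scores computes the frequency $y_i^b$ of each tag among the first $i$ tokens. Give $a^b$ the logit $\Lambda(y_i^b+c_i(a))$, where

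$$
c_i(a)=\sum_{p<N}\ \sum_{b:\ q_p(b_{1:p})=a}\min\{\varpi_p(t_i),(4y_i^b-1)_+\}
$$

and $b_{1:p}$ denotes the first $pr$ coordinates of $b$.

*Lock-in.* The tag $B$ of $z_2$ is uniform. Suppose that at most $m/4$ of the next $m$ tags differ from $B$. Then $y^B_{m+2}\ge1/2$, and all other frequencies are at most $1/4$. The following tag then differs from $B$ with probability at most $\epsilon_\Lambda=2^{Nr}e^{-\Lambda/4}$. By domination with independent trials, the probability that the supposition ever fails is at most $\sum_{m\ge1}2^m\epsilon_\Lambda^{m/4}$. This tends to zero as $\Lambda\to\infty$, uniformly in $n$ and in the schedule.

While the supposition holds, $c_i$ is the indicator of $q_p(B_{1:p})$ wherever $\varpi_p(t_i)=1$. So (B.5) follows as before.

*Coupling.* Draw $X$ from its conditional law given $B$, conditionally independently of the tokens. With (B.1), this proves (c).

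Suppose now that $X$ is predetermined and $n\ge2/\varepsilon$. Then $X$ is almost surely $\mathcal F^X_\varepsilon$-measurable, so the first causality condition is trivial with $\delta=\varepsilon$. The second holds because $B$ is $\mathcal F^{Z^n}_\varepsilon$-measurable and $X$ is conditionally independent of $Z^n$ given $B$. Hence $\limsup_n\mathcal{AW}(Z^n,X)\le4\varepsilon$. Adding idle blocks gives any depth $L\ge1$. ∎

## C Proof of the concentration bound

We bound the expected number of later tokens that change when one token is changed, and then apply a martingale inequality. Constants depend only on the standard model.

*Influence of the context.* Hidden states and content scores are uniformly bounded. The weights of a head therefore satisfy $w_{ij}\le C/i$ if it has neither a distance penalty nor a window, and $w_{ij}\le C\lambda^{i-j}$ for some $\lambda<1$ otherwise. Call the applicable bound $\bar w_{ij}$.

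If two sequences of states differ by $\delta_j$ at each position $j$, differentiating along the segment between them shows that the head outputs at $i$ differ by at most $C\delta_i+C\sum_{j\le i}\bar w_{ij}\delta_j$. For $j\le i$ we have

$$
\frac1i\sum_{l=j}^i\Big(\frac1{\sqrt{lj}}+\lambda^{l-j}\Big)\le\frac C{\sqrt{ij}},\qquad
\sum_{l=j}^i\frac{\lambda^{i-l}}{\sqrt{lj}}\le\frac C{\sqrt{ij}},\qquad
\sum_{l=j}^i\lambda^{i-l}\lambda^{l-j}\le C\lambda^{(i-j)/2}.
$$

For two token sequences, put $d_j=\mathbf 1[z_j\ne z'_j]$. Induction over the layers gives constants $A\ge1$ and $\lambda\in(0,1)$ such that the two next-token laws have total variation distance at most

$$
\min\{1-c,\ Ax_i+Ay_i\},\qquad
x_i=\sum_{j\le i}\lambda^{i-j}d_j,\qquad
y_i=\sum_{j\le i}\frac{d_j}{\sqrt{ij}}.
\tag{C.1}
$$

The bound $1-c$, with $c>0$, follows by compactness, because no two output laws are mutually singular.

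*Local disagreements die out.* Start from two histories of length $j$ that differ only in their last token, and continue them by maximal coupling. Let $N_i=\sum_{l\le i}d_l$. For $0\le x\le1/(1-\lambda)$, define

$$
R(x)=\min\{1-c,Ax\},\qquad
H(x)=1-\prod_{m\ge0}\big(1-R(\lambda^mx)\big).
$$

The product is bounded below by a constant $c_0>0$, so $c_0+H\le1$. Also

$$
H(x)=H(\lambda x)+R(x)\big(1-H(\lambda x)\big).
$$

We have $x_{i+1}=\lambda x_i+d_{i+1}$. By (C.1), the conditional probability $p$ that $d_{i+1}=1$ is at most $R(x_i)+Ay_i$. Therefore

$$
\mathbb E\big[c_0d_{i+1}+H(x_{i+1})\mid\text{past}\big]
\le p+(1-p)H(\lambda x_i)
\le H(x_i)+Ay_i.
$$

Summing from $i=j$ gives

$$
c_0\,\mathbb EN_m\le1+A\sum_{j\le i<m}\mathbb Ey_i.
\tag{C.2}
$$

*Polynomial growth.* Let $\nu=2A/c_0\ge2$. We claim that $\mathbb EN_m\le c_0^{-1}(m/j)^\nu$ for all $m\ge j$. Suppose that this holds before $m$. For $i<m$, summation by parts gives

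$$
y_i\le\frac{N_i}i+\frac1{2\sqrt i}\sum_{l<i}N_l\,l^{-3/2},
\qquad\text{so}\qquad
\mathbb Ey_i\le\frac2{c_0\,i}\Big(\frac ij\Big)^\nu.
$$

Substituting in (C.2) and comparing the sum with an integral,

$$
c_0\,\mathbb EN_m\le1+\frac{2A}{c_0\nu}\big((m/j)^\nu-1\big)=(m/j)^\nu.
$$

This proves the claim.

*Concentration.* For a macroscopic statistic $f$ and $j>k$, the coupling shows that $\mathbb E[f\mid z_{1:j}]$ varies by at most $(n/k)^\nu/(c_0n)$ as $z_j$ varies. The Azuma–Hoeffding inequality gives

$$
\mathbb P\big(|f-\mathbb Ef|\ge r\big)\le2\exp\big(-2c_0^2r^2n(k/n)^{2\nu}\big),
$$

which implies (2.6). Section B.1 uses only the concentration of $f(Z^n)$ given a prompt of length $\lfloor nt/2\rfloor$, so its lower bound applies to every standard model. This proves Theorem 2.7. ∎
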